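# Which Utility Functions Find the Truth? A Sharp Jury Theorem for K-means-based Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—K-means-based consensus clustering (KCC) derives a utility function from any convex function $\mu$. Experiments favor Shannon entropy, but the theory of KCC does not distinguish among the choices. In this paper, we ask how much of the evidence in an ensemble each utility function can use. We compare KCC with an oracle that knows how the basic partitionings were generated but sees only a random fraction of their labels. The *label efficiency* of $\mu$ is the supremum of the fractions at which success of the oracle guarantees success of KCC. We determine it for every $\mu$: it is the ratio of the smallest to the largest curvature of $\mu$, measured against entropy. Thus entropy, and only entropy, has efficiency one, while the category, cosine and $L_p$ utilities have efficiency zero. The guarantee extends to dependent and incomplete basic partitionings and to finite samples. Finally, in a uniform noise model with $K$ classes, entropy attains the information-theoretic threshold of $\Theta(K\ln K)$ basic partitionings, whereas the $L_p$ and category utilities have thresholds $K^{2-1/p}$ and $K^2$.

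**Index Terms**—Consensus Clustering, K-means, Utility Function, Jury Theorem

## 1 Introduction

Consensus clustering combines several basic partitionings of a data set into one [2]. Its promise is that of a jury: many unreliable opinions may together reveal the true classes. Wu, Liu, Xiong, Cao and Chen [1] showed that a whole family of utility functions, indexed by convex functions $\mu$, reduces consensus clustering to K-means. They found the choice of $\mu$ to matter greatly, and ranked the candidates on a testbed. Entropy came first and the category utility last.

This raises a question. *If the basic partitionings contain enough information to identify the true classes, for which $\mu$ does the optimal consensus identify them?* Something can go wrong because a consensus earns utility in two ways: by finding the classes, and by imitating noise in the basic partitionings. We show that a single number attached to $\mu$ decides this competition.

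Our contributions are as follows. First, we define the label efficiency of a utility function and compute it exactly (Theorem 1). This yields a necessary and sufficient condition for full efficiency: $\mu$ must be negative entropy, up to scaling and affine terms. Second, we bound the error of KCC by three terms, which measure the quality of the ensemble, the dependence among its members, and the imbalance of the classes (Theorem 2). The bound needs no separation or identifiability assumption, and it extends to finite samples with missing labels (Theorem 4). Third, we find the number of basic partitionings that each of the five utility functions tested in [1] needs under uniform noise (Theorem 5).

These results concern the objective of KCC. The guarantees apply to every partitioning that scores at least as well as the true one. We do not claim that the K-means heuristic always finds such a partitioning.

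**Overview.** Section 2 reviews related work, and Section 3 defines the problem. Section 4 determines the label efficiency. Section 5 treats finite and incomplete data, Section 6 compares specific utility functions, and Section 7 concludes.

## 2 Related Work

The closest studies fall into two groups.

The first group proves recovery guarantees for particular methods. Topchy et al. [3] and Jain [4] showed that consensus partitions converge to a ground truth as the ensemble grows, and Zhou et al. [5] obtained error rates under random label perturbations. For the model of Dawid and Skene [6], Gao et al. [7] found the optimal error exponent. Dreveton et al. [8] proved that Bregman hard clustering attains the optimal exponent in exponential-family mixtures. Their result is algorithmic, but it needs a good initialization and a Chernoff information between classes that grows faster than $\ln K$. Our guarantee for entropy reaches the information-theoretic threshold itself, where this separation can be of order $\ln K$. We also determine the exact loss from using any other convex function.

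The second group is information-theoretic. Sums of mutual informations were used to detect common causes by Steudel and Ay [9], and to learn latent factors by Ver Steeg and Galstyan [10]. Wentworth and Lorell [11] proved that a variable which makes two observations nearly independent nearly determines anything that each observation nearly determines. Our Lemma 3 follows this idea. It uses Shearer's argument [12] to replace two halves of the observations by a random subset of any density, which a sharp threshold requires. Jiao et al. [13] singled out logarithmic loss by a data-processing axiom, and Painsky and Wornell [14] bounded other Bregman divergences by the KL-divergence. These last two results do not concern the recovery of hidden classes.

## 3 Preliminaries and Problem Definition

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and KL-divergence, and $\Delta_q$ for the set of distributions on $[q]=\{1,\dots,q\}$.

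### 3.1 Ensemble Models

A *model* is the joint law of the class $Y\in[K]$ of a random object and its labels $X=(X_1,\dots,X_r)\in[q]^r$ in $r$ basic partitionings, where $K,q\ge2$. Dependence among the errors of the basic partitionings is measured by
$$T=\sum_i H(X_i|Y)-H(X|Y)\ \ge 0 .$$
A *jury model* is one in which $Y$ is uniform and $T=0$. The labels are then independent given the class, with arbitrary confusion matrices.

Let $A\subseteq[r]$ contain each index independently with probability $\rho$, and let $X_A=(X_i)_{i\in A}$. The *oracle loss*
$$h(\rho)=\mathbb E_A\,H(Y|X_A)$$
is the uncertainty left to an observer who knows the model and sees a fraction $\rho$ of the labels. It is nonincreasing in $\rho$.

### 3.2 K-means-based Consensus Clustering

Let $\mu$ be continuous, convex and not affine on $\Delta_q$. For an event $C$, let $P_i(C)$ be the law of $X_i$ given $C$. For a finite-valued random variable $Z$, put
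$$G(C)=\Pr(C)\sum_{i=1}^r\mu(P_i(C)),\qquad \Gamma(Z)=\sum_kG(Z=k).$$
Up to the factor $r$, this is the consensus function of [1] with equal weights. The utilities $U_H$, $U_c$ and $U_{L_p}$ arise from $\mu=-H$, $\|\cdot\|_2^2$ and $\|\cdot\|_p$, and $U_{\cos}=U_{L_2}$. Positive scaling of $\mu$ and addition of an affine function do not change the maximizers of $\Gamma$.

An *optimal consensus* is a $[K]$-valued variable $Z$, jointly distributed with $(Y,X)$, that maximizes $\Gamma$. Since $\Gamma$ depends only on the law of $(X,Z)$, allowing dependence on $Y$ merely covers all ways of breaking ties. This notion describes KCC on large data sets. Indeed, $\Gamma$ is continuous in the joint law, and every conditional law of $Z$ can be approximated by partitionings of a large sample. Hence, almost surely, every limit of the empirical laws of optimal partitionings is an optimal consensus.

Define accuracy and purity by
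$$\operatorname{acc}(Z)=\max_\sigma\Pr(\sigma(Z)=Y),\qquad \operatorname{pur}(Z)=\sum_k\max_y\Pr(Z=k,Y=y),$$
where $\sigma$ ranges over the permutations of $[K]$.

**Lemma 1:** If $Y$ is uniform and $Z$ is $[K]$-valued, then $\operatorname{acc}(Z)\ge2\operatorname{pur}(Z)-1\ge1-2H(Y|Z)$.

*Proof:* Map each of the $K$ clusters to a most frequent class in it, and suppose $m$ classes are missed. Then $m/K\le1-\operatorname{pur}(Z)$, and at most $m$ classes are hit more than once. The classes hit exactly once give a partial matching of mass at least $\operatorname{pur}(Z)-m/K$. This proves the first inequality. The second follows from $H(\lambda)\ge-\ln\max_y\lambda_y\ge1-\max_y\lambda_y$. □

### 3.3 Problem Definition

**Definition 1 (Label Efficiency):** The function $\mu$ is *$\rho$-reliable* if for every $\epsilon>0$ there is an $\eta>0$ with the following property. In every jury model with $h(\rho)\le\eta$, whatever $K$ and $r$ are, every optimal consensus has accuracy at least $1-\epsilon$. The *label efficiency* $e(\mu)$ is the supremum of the $\rho\in[0,1]$ for which $\mu$ is $\rho$-reliable.

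*Remark 1.* Some labels must be withheld from the oracle. Let $r=2$, let $X_1=Y$, and let $X_2$ be uniform on $[K]$ and independent of $Y$. Then $h(1)=0$, but no unsupervised method can tell which basic partitioning is the true one.

We study three questions:

- What is $e(\mu)$, and when does it equal one?
- Does the guarantee survive finite samples and missing labels?
- How large is the gap between the usual utility functions in a simple noise model?

## 4 Label Efficiency of KCC Utility Functions

We measure the curvature of $\mu$ against that of $-H$ by
$$\alpha=\sup\{a\ge0:\mu+aH\text{ is convex}\},\qquad \beta=\inf\{b\ge0:\mu+bH\text{ is concave}\},$$
with $\inf\emptyset=\infty$. Then $0\le\alpha\le\beta$, $\alpha<\infty$ and $\beta>0$. Both extrema are attained when finite. Write $\kappa=\beta/\alpha\in[1,\infty]$.

**Theorem 1:** For every $q\ge2$ and every continuous, convex, non-affine $\mu$ on $\Delta_q$,
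$$e(\mu)=\alpha/\beta .$$
In particular, $e(\mu)=1$ if and only if $\mu$ is a positive multiple of $-H$ plus an affine function.

The second statement follows from the first, because $\alpha=\beta$ says that $\mu+\alpha H$ is both convex and concave. We prove the two bounds on $e(\mu)$ in turn.

### 4.1 From the Oracle to the Consensus

**Lemma 2:** If $\beta<\infty$, then for all finite-valued $V$ and $W$,
$$\alpha\sum_iI(X_i;W|V)\le\Gamma(V,W)-\Gamma(V)\le\beta\sum_iI(X_i;W|V).$$

*Proof:* For $\mu=-H$, the middle expression equals $\sum_iI(X_i;W|V)$. By Jensen's inequality, it is nonnegative when $\mu$ is replaced by $\mu+\alpha H$, and nonpositive when $\mu$ is replaced by $\mu+\beta H$. It is linear in $\mu$, so the claim follows. □

**Lemma 3:** For any finite-valued $Y,X_1,\dots,X_r,Z$, put $B=T+H(Z|Y)$. Then
$$\sum_iI(X_i;Z|Y)\le B,\tag{1}$$
$$H(Y|Z)\le h(\rho)+\rho B+\rho\sum_i\big[H(X_i|Z)-H(X_i|Y)\big].\tag{2}$$

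*Proof:* We have
$$H(X|Y,Z)\ge H(X|Y)-H(Z|Y)=\sum_iH(X_i|Y)-B.\tag{3}$$
The left side is at most $\sum_iH(X_i|Y,Z)$, which gives Eq. (1).

For a fixed set $A$, expanding $H(Y,X_A|Z)$ in two ways gives
$$H(Y|Z)+H(X_A|Y,Z)\le\sum_{i\in A}H(X_i|Z)+H(Y|X_A).$$
By the chain rule, $H(X_A|Y,Z)\ge\sum_{i\in A}H(X_i|X_1,\dots,X_{i-1},Y,Z)$. The average of this sum over $A$ is $\rho H(X|Y,Z)$. Averaging the last display and applying Eq. (3) yields Eq. (2). □

**Theorem 2:** Suppose $\kappa<\infty$ and $\rho\kappa<1$. In any model, every $[K]$-valued $Z$ with $\Gamma(Z)\ge\Gamma(Y)$ satisfies
$$H(Y|Z)\le\frac{h(\rho)+\rho\kappa\,\big(T+\ln K-H(Y)\big)}{1-\rho\kappa}.\tag{4}$$

*Proof:* Let $a=\sum_iI(X_i;Y|Z)$ and $b=\sum_iI(X_i;Z|Y)$. By Lemma 2,
$$\alpha a\le\Gamma(Y,Z)-\Gamma(Z)\le\Gamma(Y,Z)-\Gamma(Y)\le\beta b.\tag{5}$$
The sum in Eq. (2) equals $a-b$. By Eqs. (5) and (1), this is at most $(\kappa-1)B$. Hence $H(Y|Z)\le h(\rho)+\rho\kappa B$. Finally,
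$$B=T+H(Y|Z)+H(Z)-H(Y)\le T+H(Y|Z)+\ln K-H(Y),$$
and rearranging gives Eq. (4). □

In a jury model, Theorem 2 and Lemma 1 give $\operatorname{acc}(Z)\ge1-2h(\rho)/(1-\rho\kappa)$. Therefore $e(\mu)\ge\alpha/\beta$.

*Remark 2.* For $U_H$ in a jury model, Eq. (4) reads
$$H(Y|Z)\le\frac{h(\rho)}{1-\rho}\qquad\text{for all }\rho<1 .$$
The optimal consensus $Z=X_2$ in Remark 1 attains equality for every $\rho$. Moreover, adding any number of independent, useless basic partitionings leaves the bound unchanged. This is consistent with the finding in [1] that low-quality basic partitionings do little harm.

*Remark 3.* With positive weights $w_i$, the same proof works after multiplying $\kappa$ by $\max_iw_i/\min_iw_i$. This covers the normalized entropy utility of [1], for which $w_i=1/H(X_i)$.

### 4.2 Sharpness of the Threshold

We need to show that an optimal consensus can misplace almost every object. The tool is an exchange argument: correctly clustered objects must not gain much by regrouping.

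**Lemma 4:** Suppose $\mu\ge0$. Let $Z$ be an optimal consensus, labeled so that $S=\{Z=Y\}$ has probability $\operatorname{acc}(Z)$. For every $[m]$-valued $V$ with $m<K$,
$$\sum_vG(S\cap\{V=v\})\le\sum_yG(S\cap\{Y=y\})+\frac{m+1}K\sum_kG(\{Z=k\}\setminus S).\tag{6}$$

*Proof:* Write $g_k=G(\{Z=k\}\setminus S)$. By convexity,
$$\Gamma(Z)\le\sum_yG(S\cap\{Y=y\})+\sum_kg_k .$$
Form a new partitioning as follows. Split $S$ according to $V$. Among the $K$ events $\{Z=k\}\setminus S$, merge the $m+1$ with the smallest $g_k$ and keep the others. There are at most $K$ clusters, and their total utility is at least
$$\sum_vG(S\cap\{V=v\})+\Big(1-\frac{m+1}K\Big)\sum_kg_k .$$
This cannot exceed $\Gamma(Z)$. □

We also use two standard facts, both for $N\to\infty$.

- **Channel coding** [15, Ch. 10]. Suppose a discrete memoryless channel with binary input has mutual information $I>0$ under the uniform input, and fix $c<1$. For even $N$, there are at least $e^{cIN}$ binary words of length $N$, each with $N/2$ ones, that can be decoded with maximal error probability $e^{-\Omega(N)}$.
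- **Covering** [16, Ch. 3]. Let $(W,W')$ be finite-valued, and fix $c'>I(W;W')$. If $m\ge e^{c'N}$, there are $m$ words of length $N$ with the following property. With probability $1-o(1)$, a sequence of $N$ independent copies of $W'$, paired with one of these words, has joint empirical law within $o(1)$ of the law of $(W,W')$.

**Theorem 3:** If $\alpha/\beta<\rho\le1$, there are jury models with $K\to\infty$ and $r=\Theta(\ln K)$ in which $h(\rho)\to0$, while the accuracy of every optimal consensus tends to $0$.

*Proof:* We put the signal where $\mu$ is flat and the noise where $\mu$ is curved. Add a constant so that $\mu\ge0$.

*Construction.* For distinct interior points $P^0,P^1$ of $\Delta_q$ with midpoint $\bar P$, let
$$J_\mu(P^0,P^1)=\tfrac12\mu(P^0)+\tfrac12\mu(P^1)-\mu(\bar P).$$
For continuous functions, midpoint convexity in the interior is equivalent to convexity. So $\alpha$ and $\beta$ are the infimum and supremum of $J_\mu/J_{-H}$. We may thus choose pairs $(Q^0,Q^1)$ and $(R^0,R^1)$, with ratios $\theta_1$ and $\theta_2$, and a number $c\in(0,1)$, such that
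$$\theta_1<c^2\rho\,\theta_2 .$$
Let $I_1$ and $I_2$ be the values of $J_{-H}$ on the two pairs. Let $r_1$ be the least even integer with $r_1\ge\ln K/(c\rho I_1)$. Put $r_2=\lfloor c\ln K/I_2\rfloor$ and $r=r_1+r_2$.

Consider the channel that maps a bit $b$ to a sample of $Q^b$, and then erases it with probability $1-\rho$. Its mutual information under the uniform input is $\rho I_1$. Channel coding supplies a word $b(y)$ of length $r_1$, with $r_1/2$ ones, for each class $y$. Given $Y=y$, draw the labels independently as
$$X_i\sim Q^{b_i(y)}\quad(i\le r_1),\qquad X_i\sim\bar R\quad(i>r_1).$$
The oracle errs with probability $K^{-\Omega(1)}$, so $h(\rho)\to0$ by Fano's inequality.

Let $m=\lceil K^{(1+c)/2}\rceil$. Apply the covering fact with $N=r_2$, a uniform bit $W$, and $W'\sim R^W$. This is allowed because $(\ln m)/r_2\to I_2(1+c)/(2c)>I_2$. Let $V\in[m]$ index a word that best matches the last $r_2$ labels in that sense, and denote its bits by $d_i(V)$, $i>r_1$.

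Let $Z$ be an optimal consensus and $\omega=\operatorname{acc}(Z)$. We estimate both sides of Eq. (6).

*The right side.* Since $\mu$ is bounded and $m=o(K)$, the last term is $o(r)$. Eq. (1), applied to the indicator $1_S$, gives
$$\sum_{i,y}\Pr(S,Y=y)\,D\big(P_i(S,Y=y)\,\big\|\,P_i(Y=y)\big)\le\ln2 .$$
By uniform continuity and Pinsker's inequality, for each $\epsilon>0$ there is a $C_\epsilon$ with $\mu(P)\le\mu(P')+\epsilon+C_\epsilon D(P\|P')$ for all $P,P'$. Hence the right side of Eq. (6) is at most
$$\omega\big[r_1(\mu(\bar Q)+\theta_1I_1)+r_2\,\mu(\bar R)\big]+o(r).\tag{7}$$

*The left side.* For an interior point $P$, choose $s_P\in\mathbb R^q$ such that $\mu(P')\ge\langle s_P,P'\rangle$ on $\Delta_q$, with equality at $P$. The left side of Eq. (6) is then at least $\mathbb E[1_S\Lambda]$, where
$$\Lambda=\sum_{i\le r_1}s_{\bar Q}(X_i)+\sum_{i>r_1}s_{R^{d_i(V)}}(X_i).$$
Given $Y$, the first sum has mean $r_1\mu(\bar Q)$ and variance $O(r)$. By the covering property, the second sum is $r_2(\mu(\bar R)+\theta_2I_2)+o(r)$ with probability $1-o(1)$. Since $|\Lambda|=O(r)$, the left side is at least
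$$\omega\big[r_1\,\mu(\bar Q)+r_2(\mu(\bar R)+\theta_2I_2)\big]-o(r).\tag{8}$$

Comparing Eqs. (7) and (8) and dividing by $\ln K$ gives
$$\omega\,\big(c\theta_2-\theta_1/(c\rho)\big)\le o(1).$$
The bracket is a positive constant, so $\omega\to0$. □

This completes the proof of Theorem 1.

### 4.3 Examples

**Example 1.** Every Lipschitz $\mu$ has efficiency zero. To see this, take $P^0=(1,0,\dots,0)$ and $P^1=(1-t,t,0,\dots,0)$. As $t\to0$, we have $J_{-H}\sim(t/2)\ln2$. In contrast, $J_\mu=o(t)$, because $\mu$ has a finite one-sided derivative at $P^0$. Hence $\alpha=0$. This applies to $U_c$, $U_{\cos}$ and $U_{L_p}$.

**Example 2.** Every efficiency in $(0,1]$ occurs. For $\mu=-H+t\|\cdot\|_2^2$ with $t\ge0$, Example 1 gives $\alpha=1$. If $\sum_jv_j=0$, then $\sum_jv_j^2/P_j\ge\|v\|_1^2\ge2\|v\|_2^2$, and this is tight as $P\to(\frac12,\frac12,0,\dots,0)$. Comparing Hessians gives $\beta=1+t$, so $e(\mu)=1/(1+t)$.

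**Example 3.** For $U_c$ and $U_{L_p}$ with $p\ge2$, failure occurs even when $K=q=2$. Let $X_1$ be a fair coin independent of $Y$. Let each other label equal $2$ with probability $t=r^{-2/3}$ in class $1$, and never in class $2$. As $r\to\infty$, we have $h(\rho)\to0$ for every $\rho>0$.

Here $\mu$ has a bounded second derivative. So the utility that any binary $Z$ gains from $X_2,\dots,X_r$ is at most a constant times $\sum_{i\ge2}\operatorname{Var}(\mathbb E[X_i|Z])$. This sum is at most the top eigenvalue of the covariance matrix of these labels, which is at most $t+rt^2\to0$. An optimal consensus must therefore nearly maximize its utility on $X_1$. By strict convexity, it agrees with $X_1$ up to relabeling with probability $1-o(1)$, and its accuracy tends to $1/2$.

## 5 Handling Finite Samples and Incomplete Basic Partitionings

### 5.1 Problem Description

We now draw $n$ objects independently from a model in which $X_i$ may take an additional value $*$, meaning that the label is missing. Let $\xi_i$ indicate that $X_i\neq*$. We assume only that each $\xi_i$ is independent of $Y$. The quantities $h$ and $T$ are defined as before, with $*$ treated as an ordinary symbol.

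Hats denote quantities computed from the empirical law of the sample, and $Z$ denotes the cluster label of an object under a partitioning $\pi$. The consensus function of [1, Eq. (39)] for incomplete data is
$$\hat\Gamma(\pi)=\sum_i\sum_k\widehat{\Pr}(Z=k,\xi_i=1)\,\mu\big(\hat P_i(Z=k,\xi_i=1)\big).$$
Applying Theorem 2 to the empirical law would be of little use, since the empirical value of $T$ can stay large until $n$ is exponential in $r$.

### 5.2 Solution

We instead apply Lemma 3 to the entire sample, viewed as one random object.

**Theorem 4:** Suppose $\kappa<\infty$ and $\rho\kappa<1$. Let $\pi^*$ be the true partitioning. Let $\pi$ be any data-dependent partitioning into at most $K$ clusters with $\hat\Gamma(\pi)\ge\hat\Gamma(\pi^*)$. With $\varepsilon=(q+1)K^2\ln(n+1)/n$,
$$\mathbb E\,\hat H(Y|Z)\le\frac{h(\rho)+\rho\kappa\,\big(T+\ln K-H(Y)\big)+18r\varepsilon}{1-\rho\kappa}.$$

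*Proof:* Bold letters denote sequences over the $n$ objects. After $\pi$ is chosen, permute the objects uniformly at random. This preserves all empirical quantities and the law of $(\mathbf Y,\mathbf X)$, and it makes $(\mathbf Y,\mathbf X,\mathbf Z)$ exchangeable.

An exchangeable sequence $\mathbf W$ over $s$ symbols is uniformly distributed given its empirical law. There are at most $(n+1)^s$ empirical laws, and each is shared by between $(n+1)^{-s}e^{n\hat H(W)}$ and $e^{n\hat H(W)}$ sequences [15, Ch. 2]. Hence
$$\big|H(\mathbf W)/n-\mathbb E\hat H(W)\big|\le\varepsilon\qquad\text{whenever }s\le(q+1)K^2.\tag{9}$$

Apply Lemma 3 to $\mathbf Y,\mathbf X_1,\dots,\mathbf X_r,\mathbf Z$, for which $h$ and $T$ become $nh$ and $nT$. Put
$$\bar B=T+\mathbb E\hat H(Z|Y),\qquad d=\sum_i\big[\hat H(X_i|Z)-\hat H(X_i|Y)\big].$$
Writing the other terms as sums of joint entropies and using Eq. (9), we obtain
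$$\mathbb E\sum_i\hat I(X_i;Z|Y)\le\bar B+(4r+2)\varepsilon,$$
$$\mathbb E\hat H(Y|Z)\le h(\rho)+\rho\bar B+\rho\,\mathbb Ed+(4r+4)\varepsilon .$$

Let $a=\sum_i\hat I(X_i;Y|Z,\xi_i)$ and $b=\sum_i\hat I(X_i;Z|Y,\xi_i)$. The argument for Eq. (5), applied for each $i$ to the objects with $\xi_i=1$, gives $a\le\kappa b$. Since $\xi_i$ is a function of $X_i$, we have $b\le\sum_i\hat I(X_i;Z|Y)$ and
$$d=\sum_i\big[\hat H(\xi_i|Z)-\hat H(\xi_i|Y)\big]+a-b\le\sum_i\hat I(\xi_i;Y)+(\kappa-1)b .$$
By independence and Eq. (9), $\mathbb E\hat I(\xi_i;Y)\le3\varepsilon$. Together these bounds give
$$\mathbb E\hat H(Y|Z)\le h(\rho)+\rho\kappa\bar B+(11r+6)\varepsilon .$$
Finally, $\bar B\le T+\mathbb E\hat H(Y|Z)+\ln K-H(Y)+\varepsilon$, and $11r+7\le18r$. □

*Remark 4.* Suppose each label of a jury model is kept independently with probability $t$. Then $T$ remains zero and $h(\rho)$ becomes $h(t\rho)$. Given enough objects, the entropy consensus therefore succeeds whenever the oracle succeeds with slightly fewer labels. This is a theoretical counterpart to the robustness against missing labels reported in [1].

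## 6 Comparison of Utility Functions under Uniform Noise

Theorem 1 assigns efficiency zero to all the Lipschitz utilities. Here we separate them in a model with no adversarial features.

### 6.1 Setup and Thresholds

Let $q=K$, and let $Y$ be uniform. Independently for each $i$, set $X_i=Y$ with probability $1/K$, and otherwise draw $X_i$ uniformly. The law $Q_y$ of a label in class $y$ satisfies
$$KQ_y(j)=1+1_{\{j=y\}}-1/K ,$$
so the correct label is about twice as likely as any other. Each basic partitioning may also rename its clusters, which does not affect the utilities below.

**Theorem 5:** Let $K\to\infty$, and fix $\epsilon>0$ and $p\ge2$. Put $r_0=K\ln K/(2\ln2-1)$.

(a) For $U_H$, the accuracy of every optimal consensus tends to $1$ if $r\ge(1+\epsilon)r_0$. If $r\le(1-\epsilon)r_0$, the accuracy of every $[K]$-valued function of $X$ tends to $0$.

(b) For $U_{L_p}$, the accuracy of every optimal consensus tends to $1$ if $r/K^{2-1/p}\to\infty$, and to $0$ if $r/K^{2-1/p}\to0$.

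(c) For $U_c$, statement (b) holds with $K^2$ in place of $K^{2-1/p}$.

**TABLE 1. Thresholds and Reported Scores**

| Utility | Label efficiency | Threshold for $r$ | Score in [1, Table 7] |
|---|---|---|---|
| $U_H$ | 1 | $K\ln K$ | 10.34 |
| $U_{\cos}$ | 0 | $K^{3/2}$ | 9.03 |
| $U_{L_5}$ | 0 | $K^{9/5}$ | 8.72 |
| $U_{L_8}$ | 0 | $K^{15/8}$ | 8.68 |
| $U_c$ | 0 | $K^2$ | 8.46 |

*Remark 5.* The thresholds rank the five utilities in the same order as the reported scores. This agreement is only suggestive. The data sets in [1] have at most ten classes, and the normalized $L_5$ and $L_8$ utilities appear there in the opposite order.

### 6.2 The Entropy Utility

*Proof of (a):* Choose $\rho<1$ and $t\in(1,2)$ such that
$$(1+\epsilon)\rho\,(t\ln t-t+1)>2\ln2-1 ,$$
and put $m=\rho r/K$. In $X_A$, the number of occurrences of a given wrong label is binomial with mean at most $m$. By Chernoff's bound, it reaches $tm$ with probability at most $e^{-m(t\ln t-t+1)}\le K^{-1-\Omega(1)}$. The count of the correct label has mean $(2-1/K)m$, and it exceeds $tm$ with probability $1-K^{-\Omega(1)}$. Plurality voting thus errs with probability $K^{-\Omega(1)}$, and $h(\rho)\to0$ by Fano's inequality. Now apply Theorem 2 and Lemma 1.

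For the converse, let $\Lambda=\sum_i\ln(KQ_Y(X_i))$. Changing measure to uniform labels shows that, for every function $f$ and every $s$,
$$\Pr(f(X)=Y)\le\Pr(\Lambda>s)+e^s/K .$$
The variable $\Lambda$ has mean $(2\ln2-1+o(1))r/K$ and variance $O(r/K)$. Take $s=(1-\epsilon/2)\ln K$ and apply Chebyshev's inequality. □

### 6.3 The $L_p$ Utilities

Put $M=K^{1-1/p}$, and normalize $\mu(P)=M\|P\|_p-1\ge0$. Let $g(t)=(1+t)^p-1-pt$ and $c_p=g(1)/p$. For $\lambda\in\Delta_K$, write $Q_\lambda=\sum_y\lambda_yQ_y$.

**Lemma 5:** For each $\delta>0$, all sufficiently large $K$, and all $P,\lambda\in\Delta_K$,
$$\mu(P)\le(c_p+\delta)\frac{\|\lambda\|_2^2}K+\frac{5pM}{\ln K}\,D(P\|Q_\lambda).$$

*Proof:* Let $x=KP$ and $z=KQ_\lambda$, and let $\langle\cdot\rangle$ denote the average over coordinates. Then
$$\mu(P)=\langle x^p\rangle^{1/p}-1,\qquad z_j\in[\tfrac12,2],\qquad \langle(z-1)^2\rangle\le\|\lambda\|_2^2/K .$$
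The numbers $\ell_j=x_j\ln(x_j/z_j)-x_j+z_j$ are nonnegative, and $\langle\ell\rangle=D(P\|Q_\lambda)$.

Put $L=K^{1/p}$, assume $L\ge16$, and let $w_j=\min(x_j,L)$. By Minkowski's inequality, the bound $s^{1/p}\le1+(s-1)/p$, and $\langle w\rangle\le1$,
$$\mu(P)\le\tfrac1p\langle g(w-1)\rangle+M\langle x-w\rangle.\tag{10}$$

Suppose $x_j\le16$. Then $w_j=x_j$ and $\ell_j\ge(x_j-z_j)^2/32$. On $[-1,15]$, the function $g''$ is bounded and nondecreasing, and $g(0)=g'(0)=0$. In particular, $g(t)\le g(1)t^2$ for $|t|\le1$. Taylor expansion at $z_j-1$ gives
$$g(w_j-1)\le g(z_j-1)+C|z_j-1||x_j-z_j|+C(x_j-z_j)^2\le(g(1)+\delta)(z_j-1)^2+C_\delta\,\ell_j ,$$
where the constants do not depend on $K$.

Suppose $x_j>16$. Then $\ell_j\ge\frac13x_j\ln x_j$. Since $s^{p-1}/\ln s$ increases for $s\ge16$, and $L^{p-1}=M$,
$$g(w_j-1)\le w_j^p\le\frac{3M\ell_j}{\ln L},\qquad x_j-w_j\le\frac{3\ell_j}{\ln L}.$$

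Substitute these bounds into Eq. (10). The coefficient of $\langle\ell\rangle$ is at most $C_\delta+(3+3p)M/\ln K$, which is below $5pM/\ln K$ for large $K$. □

*Proof of (b):* Let $W$ be finite-valued. Apply Lemma 5 to $P_i(W=w)$, with $\lambda$ the law of $Y$ given $W=w$. By joint convexity of $D$, the divergences average over $w$ to at most $I(X_i;W|Y)$. Using Eq. (1) and $\|\lambda\|_2^2\le\max_y\lambda_y$, we get
$$\Gamma(W)\le(c_p+\delta)\frac rK\operatorname{pur}(W)+\frac{5pM}{\ln K}H(W|Y).\tag{11}$$

Suppose $r/K\gg M$. Direct computation gives $\Gamma(Y)=(c_p+o(1))r/K$. An optimal $Z$ has $\Gamma(Z)\ge\Gamma(Y)$ and $H(Z|Y)\le\ln K$. Since $\delta$ is arbitrary, Eq. (11) forces $\operatorname{pur}(Z)\to1$, and Lemma 1 applies.

Suppose $r/K=o(M)$. Fix an integer $d\ge2$, and divide $[K]$ into $m=\lceil K/d\rceil$ blocks of size at most $d$. Let $V$ be the block containing $X_1$, and apply Lemma 4. Given $V$, the label $X_1$ takes at most $d$ values, so the left side of Eq. (6) is at least
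$$\operatorname{acc}(Z)\,\big(Md^{-1+1/p}-1\big).$$
By Eq. (11), the two sums on the right side are at most
$$\Gamma(Y,1_S)=o(M)\qquad\text{and}\qquad\Gamma(Z,1_S)\le(5p+o(1))M .$$
Hence $\limsup\operatorname{acc}(Z)\le5p\,d^{-1/p}$. Now let $d\to\infty$. □

### 6.4 The Category Utility

*Proof of (c):* Normalize $\mu(P)=K\|P\|_2^2-1$. Let $\varphi_1,\dots,\varphi_{K-1}$ be an orthonormal basis of the mean-zero functions on $[K]$ under the uniform law. Let $\mathsf P$ be the orthogonal projection onto the mean-zero functions of an optimal consensus $Z$. Its rank is at most $K-1$, and Parseval's identity gives
$$\Gamma(Z)=\sum_{i,j}\|\mathsf P\varphi_j(X_i)\|^2 .$$
Define $\tau\in[0,1]$ by $(K-1)\tau=\sum_j\|\mathsf P\varphi_j(Y)\|^2$. If $\lambda_Z$ is the law of $Y$ given $Z$, then
$$\operatorname{acc}(Z)^2\le\mathbb E\|\lambda_Z\|_2^2=\frac{1+(K-1)\tau}K\le\operatorname{pur}(Z).\tag{12}$$

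Write $\varphi_j(X_i)=\varphi_j(Y)/K+N_{ij}$, so that $\mathbb E[N_{ij}|Y]=0$. The variables $\varphi_j(Y)$ and $N_{ij}$ are mutually orthogonal and have norm at most one. Bessel's inequality therefore gives
$$\sum_{i,j}\|\mathsf PN_{ij}\|^2\le(K-1)(1-\tau).$$
Put $s=r/K^2$. Optimality gives $\Gamma(Z)\ge\Gamma(Y)=(K-1)s$ and $\Gamma(Z)\ge\Gamma(X_1)\ge K-1$. By Minkowski's inequality,
$$\max(\sqrt s,1)\le\sqrt{s\tau}+\sqrt{1-\tau}.$$
Thus $\tau\to1$ if $s\to\infty$, and $\tau\to0$ if $s\to0$. Eq. (12) and Lemma 1 finish the proof. □

## 7 Concluding Remarks

We determined the fraction of an ensemble's labels that each KCC utility function is guaranteed to exploit. It equals the curvature ratio $\alpha/\beta$, so only entropy wastes none of them. The guarantee extends to dependent, imbalanced, finite and incomplete data. Under uniform noise, the other usual utilities need polynomially more basic partitionings.

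Two questions remain. We have not decided whether $\mu$ is reliable at the endpoint $\rho=\alpha/\beta$ when this value lies strictly between zero and one. It would also be useful to know when the K-means iteration reaches a partitioning that scores as well as the truth, since that is all Theorems 2 and 4 require.
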